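# BALSA: Achieving the Highest Possible Order for Unconditionally Stable Splitting of Noncommuting Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Operator splitting integrates a differential equation by advancing its terms separately. For dissipative problems, one wants a method that is stable at every step-size, keeps the true steady states, and has high order. The classical order-two barrier assumes nonnegative coefficients, and many later methods escape it through extrapolation, memory or correction terms. To our knowledge, it has been open whether any such method can be unconditionally stable for all noncommuting dissipative operators.

We show that the highest attainable order is exactly two. First, we adapt the recursive gradient correction of the federated learning algorithm NET-FLEET to time integration. The resulting method, BALSA, uses only local flows with a frozen correction and one neighbor exchange per step. It has order two, preserves steady states, and is nonexpansive at every step-size, for any number of nonlinear monotone operators on any connected network. Second, we prove that no unconditionally stable splitting method with a simple principal root has higher order. This barrier allows arbitrary complex coefficients, implicit and explicit stages, and any finite memory.

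## 1 Introduction

Operator splitting is a standard tool for simulating reacting flows, transport and other multiphysics systems [1, 2]. It addresses initial value problems of the form

$$u'(t)=-F(u(t)),\qquad F\triangleq\frac1m\sum_{i=1}^mF_i,\qquad u(0)=u_0\in\mathbb R^d, \tag{1}$$

where a good solver is available for each $F_i$ but not for the sum. We view each solver as a worker that runs alone between synchronizations. When $F_i=\nabla f_i$, this is the continuous-time form of federated learning (FL) with local updates. Splitting faces two long-standing difficulties.

**(C1) Drift from the steady state.** The individual $F_i$ do not vanish at a zero of $F$. Each local flow therefore leaves the equilibrium, and Strang splitting [3] generally settles at a wrong state. Adding a constant correction to each local equation removes this bias [4]. However, updating the corrections creates a feedback loop that can be unstable at large steps.

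**(C2) Conflict between order and stability.** A real composition of flows of order above two must contain backward steps [5–7], which dissipative problems do not tolerate. Extrapolation, deferred correction and multistep designs reach higher order with forward steps only. The classical barrier says nothing about their stability.

These difficulties lead to the following question: *What is the highest order of a splitting method that is stable at every step-size for all dissipative operators, commuting or not? Can local flows attain that order while preserving steady states?*

This paper answers both parts. The starting point is that (C1) is the worker-drift problem of FL. Zhang et al. [8] treat that problem in NET-FLEET by freezing a correction during each local phase and updating it through a tracking recursion. The contributions are as follows.

- We turn this idea into a time integrator, **Bal**anced **S**plitting with **A**veraged trajectories (BALSA). The tracking recursion conserves a quadratic energy exactly, and a local phase can only dissipate it. The method is therefore unconditionally stable for nonlinear monotone operators.
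- We prove that BALSA preserves steady states and has order two. It also satisfies a first-order error bound that involves no Lipschitz constant of any $F_i$.
- We prove that order two cannot be exceeded. The barrier makes no sign assumption and does not assume that steady states are preserved. It uses only the requirement that the spectral radius be at most one.

Section 2 reviews earlier work. Section 3 defines the problem and the algorithm, and Section 4 states the results and key lemmas. Section 5 gives two closed-form examples, and Section 6 concludes. Appendix A contains the proofs.

## 2 Related Work

**1) Order Barriers for Splitting:** Sheng [5] proved that combinations of products of forward flows with *nonnegative weights* have order at most two. Suzuki [6] and Goldman and Kaper [7] established the need for negative time steps, and Blanes and Casas [9] extended this to processed methods. These results constrain the signs of coefficients. Theorem 2 instead assumes stability itself. Its proof borrows the positive-real-function argument of Dahlquist's barrier for multistep methods [10], and the finite propagation speed behind the Courant–Friedrichs–Lewy (CFL) condition [11].

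**2) High-Order Methods Outside These Barriers:** Higher order has been obtained by extrapolation [12, 13], deferred correction [14], alternating-direction Runge–Kutta and general linear methods [15, 16], and complex time steps [17, 18]. The stability guarantees we know of for these methods use extra structure, such as commutativity, self-adjointness, sectoriality or a bounded perturbation. Theorem 2 shows that some such restriction is necessary.

**3) Splitting That Preserves Steady States:** The Peaceman–Rachford method has order two and is stable for two monotone operators [19]. Vector additive schemes treat several linear operators [20]. These methods use resolvents, so they prescribe the implicit step each worker must take. In FL, resolvent splitting appears in FedSplit [21], while SCAFFOLD [22] and NET-FLEET [8] correct local gradient steps. Standard analyses of corrected local steps shrink the learning rate as their number grows (see the discussion in [23]).

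The closest work to BALSA is the balanced and rebalanced splitting of Speth, Green, MacNamara and Strang [4], which also adds constants to local flows. To our knowledge, no second-order method of that kind has been proved stable for all step-sizes and all noncommuting dissipative operators.

## 3 Problem Statement and Algorithm Design

### 3.1 Unconditionally Stable Splitting

For the barrier, a method is described by its action on linear problems $F_i(u)=A_iu$. A matrix $A$ is *accretive* if $A+A^*\succeq0$.

**Definition 1.** A *splitting method* stores $r$ vectors, stacked as $Z_n$, and updates them by
$$Z_{n+1}=P(hA_1,\dots,hA_m)Z_n ,$$
where $h$ is the step-size and the following hold.

1. Each of the $r\times r$ blocks of $P$ is a finite linear combination of finite products $\varphi_1(hA_{i_1})\cdots\varphi_k(hA_{i_k})$. Each $\varphi_j$ is holomorphic on a neighborhood of the closed right half-plane. The formula does not depend on $d$, $h$ or the $A_i$.
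2. The principal root $1$ is an algebraically simple eigenvalue of the $r\times r$ matrix $P(0,\dots,0)$.

The functions $\varphi_j$ may be polynomials (explicit evaluations), resolvents (implicit stages), exponentials with arbitrary complex times, or their integrals (flows with forcing). Condition 2 holds for consistent one-step methods and for consistent zero-stable linear multistep methods.

**Definition 2.** A splitting method is *unconditionally stable* if the spectral radius satisfies $\rho(P)\le1$ for all $d$, all $h>0$ and all real accretive $A_i$. It has *order above two* if, for each such tuple and each eigenvalue $\nu$ of $\frac1m\sum_iA_i$,

$$\sigma_{\min}\big(P(hA_1,\dots,hA_m)-e^{-h\nu}I\big)=o(h^3)\qquad(h\downarrow0). \tag{2}$$

Both requirements are weak, which makes the barrier stronger. Suppose a method has local error $O(h^4)$ relative to some starting procedure that does not degenerate as $h\to0$. Applying it to an eigensolution $e^{-t\nu}u_0$ gives (2). Thus (2) covers both classical and effective order three.

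### 3.2 The BALSA Algorithm

The workers form a connected graph. Let $W$ be a symmetric, doubly stochastic consensus matrix on it, with $\lambda\triangleq\|W-\frac1m\mathbf 1\mathbf 1^\top\|<1$. On a single machine one may take $W=\frac1m\mathbf 1\mathbf 1^\top$.

Worker $i$ stores a local state $z_i$, a tracker $y_i$ and its last report $a_i$. Symbols without a worker index denote stacked vectors. The state $Z=(z,y,a)$ lies in
$$\mathcal Z\triangleq\Big\{(z,y,a):\ \textstyle\sum_iy_i=\sum_ia_i\Big\}.$$
For $u\in\mathbb R^d$, put $\hat c_i(u)=2hF_i(u)-\frac32hF(u)$ and define $\hat Z(u)\in\mathcal Z$ by

$$\hat z_i=u-\tfrac13\hat c_i,\qquad \hat y_i=u+\hat c_i,\qquad \hat a_i=u-\hat c_i+hF(u). \tag{3}$$

> **Algorithm 1: BALSA.** Start from $Z_0=\hat Z(u_0)$. In each step, every worker $i$ does the following.
>
> 1. **Freeze the correction.** Set $x_i=\frac14(3z_i+y_i)$ and $c_i=y_i-x_i$.
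> 2. **Run the local flow.** Solve $v_i'(\theta)=c_i-2hF_i(v_i(\theta))$ on $[0,1]$, with $v_i(0)=x_i$.
> 3. **Average the trajectory.** Set
> $$z_i^+=\int_0^12\theta\,v_i\,d\theta-\tfrac13c_i,\qquad a_i^+=\int_0^1(4-6\theta)\,v_i\,d\theta-c_i .$$
> 4. **Correct recursively.** Send $y_i+a_i^+$ to the neighbors and set
> $$y_i^+=\textstyle\sum_jW_{ij}\,(y_j+a_j^+)-a_i .$$

We write $Z^+=\Psi(Z)$. Step 4 gives $\sum_iy_i^+=\sum_ia_i^+$, so $\Psi$ maps $\mathcal Z$ to itself. The point $x_{i,n}$ computed from $Z_n$ is worker $i$'s approximation of $u(nh)$. The initialization uses one exact evaluation of $F(u_0)$. All later communication is between neighbors.

**Remark 1.** The frozen correction and the "mix, add the new, subtract the old" recursion come from NET-FLEET, which builds on gradient tracking [24]. Its communication update is $y^+=Wy+g^+-g$, where $g$ is the latest local gradient. We make two changes. The tracked quantity is a moment of the whole local trajectory, and its new value enters before mixing. The first change makes a local phase of any length dissipative, and the second makes communication lossless. Coupling dissipative parts through a lossless network is also the principle of wave digital filters [25].

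## 4 Theoretical Performance Analysis

**Assumption 1.** Each $F_i:\mathbb R^d\to\mathbb R^d$ is continuous and monotone, that is, $\langle F_i(v)-F_i(w),v-w\rangle\ge0$ for all $v,w$.

Under this assumption, (1) and the local equations have unique global forward solutions. No commutativity or similarity between the $F_i$ is required. The potential function is the squared Euclidean norm on $\mathcal Z$ given by

$$\|Z\|_W^2\triangleq\frac1{4m}\Big(3\|z\|^2+\|y\|^2+\|a-Wy\|_M^2\Big),\qquad M\triangleq(I-W^2)^\dagger,$$

where $\|w\|_M^2=\langle w,Mw\rangle$. For a horizon $T$, define
$$\mathrm{err}(h)\triangleq\max_{nh\le T}\Big(\frac1m\sum_i\|x_{i,n}-u(nh)\|^2\Big)^{1/2}.$$

**Theorem 1 (Stability and Accuracy of BALSA).** *Under Assumption 1:*

*(a) For every $h>0$ and all $Z,Z'\in\mathcal Z$, we have $\|\Psi(Z)-\Psi(Z')\|_W\le\|Z-Z'\|_W$.*

*(b) If $F(u^*)=0$, then $\hat Z(u^*)$ is a fixed point of $\Psi$ for every $h>0$. If, in addition, every $F_i$ is strictly monotone, then $x_{i,n}\to u^*$ from every initial state in $\mathcal Z$.*

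*(c) If each map $t\mapsto F_i(u(t))$ is $\Lambda$-Lipschitz on $[0,T+h]$, then $\mathrm{err}(h)\le C\Lambda Th/\sqrt{1-\lambda}$, where $C$ is an absolute constant.*

*(d) If each $F_i$ is $C^2$, then $\mathrm{err}(h)=O(h^2)$ as $h\to0$.*

Parts (a) and (b) place no restriction on the length of a local phase, however sparse the network is. Part (c) depends only on how fast the terms vary along the exact solution, so it is uniform in stiffness. The constant in (d) may depend on $T$, $W$ and derivatives of the $F_i$, as is usual for classical order.

**Theorem 2 (Order Barrier).** *For $m\ge2$, no unconditionally stable splitting method has order above two.*

The barrier concerns the class of all accretive matrices. It does not apply to self-adjoint operators alone, for which complex time steps give higher order [17, 18]. It also excludes methods that can solve equations generated by commutators or by the full sum, since these fall outside Definition 1.

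**Corollary 3 (Optimal Order).** *For every $m\ge2$, the highest order of an unconditionally stable splitting method is two. On every connected network, this order is attained by a method that preserves steady states and uses one local flow per worker and one neighbor exchange per step.*

### 4.1 Proof Outline of Theorem 1

Let $\delta$ denote the difference between two runs. The first two lemmas treat the local phase and the communication.

**Lemma 1.** *For each worker,*
$$3\|\delta z_i^+\|^2+\|\delta a_i^+\|^2\le3\|\delta z_i\|^2+\|\delta y_i\|^2-16h\int_0^1(1-\theta)\langle\delta F_i(v_i),\delta v_i\rangle\,d\theta .$$
*Equality holds when $F_i=0$.*

**Lemma 2.** *Step 4 satisfies*
$$\|\delta y^+\|^2+\|\delta a^+-W\delta y^+\|_M^2=\|\delta a^+\|^2+\|\delta a-W\delta y\|_M^2 .$$

Together they give (a). Accuracy then follows by estimating the one-step defect along $\hat Z(u(t))$.

### 4.2 Proof Outline of Theorem 2

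Set $hA_1=mA$, $hA_2=mB$ and $A_i=0$ for $i>2$. Write the step matrix as $P(A,B)$. The exact step is then $e^{-(A+B)}$. Stability extends to complex accretive matrices, because the real form of $A$ is unitarily equivalent to $A\oplus\bar A$ through a unitary that does not depend on $A$.

Choose a basis of $\mathbb C^r$ in which $P(0,0)=\operatorname{diag}(1,P_\perp)$, where $1$ is not an eigenvalue of $P_\perp$. Partition $P$ accordingly and define

$$H\triangleq e^s-P_{11}-P_{1\perp}(e^s-P_{\perp\perp})^{-1}P_{\perp1}.$$

For small $s,A,B$,

$$\det(e^s-P)=\det(e^s-P_{\perp\perp})\det H. \tag{4}$$

By a Neumann expansion, $H$ is a power series in the scalar $s$ and the noncommuting letters $A,B$, and it converges absolutely near zero. We rewrite it in $s$ and the letters
$$X\triangleq s+A+B,\qquad D\triangleq\tfrac12(A-B).$$
The exact characteristic equation is $\det X=0$. The letter $D$ is the zero-sum heterogeneity of the splitting, which the exact flow does not see.

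**Lemma 3 (Normal Form).** *Suppose the order is above two. There are homogeneous polynomials $E_n(s,X,D)$ of degrees $n\ge4$ with the following properties. For every $N\ge4$, some polynomials $U,V$ with constant term $1$ satisfy*

$$UHV=X+E_4+\dots+E_N+(\text{terms of degree}>N). \tag{5}$$

*Each monomial of $E_n$ is $s^jw$, where the word $w$ is empty or both begins and ends with $D$.*

**Lemma 4 (Rigidity).** *If the method is also unconditionally stable, then every $E_n$ is divisible by $s^2$.*

Lemma 4 forces the method to transport long waves at exactly the right speed. We test this on

$$A=\omega J,\quad B=-\omega\,T_\kappa JT_\kappa^{-1},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad T_\kappa=\begin{pmatrix}1&0\\0&e^\kappa\end{pmatrix}. \tag{6}$$

For imaginary $\kappa$, this is the Fourier symbol of a wave equation with speed $\omega$ on a chain, split into even and odd links. A splitting step moves information only a bounded distance along the chain.

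**Lemma 5 (Finite Speed).** *Suppose the method is unconditionally stable and each product in $P$ has at most $q$ factors depending on $B$. For the pair (6) with real $\omega$ and $\kappa>0$, we have $\rho(P)\le e^{q\kappa}$.*

Lemmas 4 and 5 are incompatible when $\omega>q$, which yields Theorem 2.

## 5 Analytical Evaluation

No numerical experiments are reported. Two exact calculations illustrate the results.

**1) Steady-State Bias:** Take $m=2$, $F_1(u)=2(u-1)$ and $F_2(u)=2$, so that $u^*=0$. Strang splitting with half-steps of the second term has the fixed point $1-\frac h2\coth\frac h2$. This is about $-h^2/12$ for small $h$ and is unbounded as $h\to\infty$. By Theorem 1(b), BALSA started at $u_0=0$ stays there for every $h$.

**2) Why a Second-Order Error Is Needed:** The characteristic equation of the Peaceman–Rachford method is
$$\det\big[(e^s-1)(I+\tfrac14AB)+\tfrac12(e^s+1)(A+B)\big]=0 .$$
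On (6), its roots near zero are $s=\pm\kappa\,\omega/(1+\omega^2/4)+O(\kappa^2)$. The splitting error thus slows every long wave to speed at most one. Lemma 4 shows that, once the leading error terms are removed, stability forbids terms of higher degree from doing this job.

## 6 Conclusion

A recursively updated correction, originally designed for heterogeneous FL, gives a second-order splitting method that preserves steady states and is stable at every step-size. No splitting method in the sense of Definition 1 can have higher order with the same stability. The smallest possible error constant remains open, as does the case of a multiple principal root.

## A Proof of Main Results

### A.1 Proof of Lemma 1

Drop the worker index. All integrals are over $[0,1]$. Put $\zeta(\theta)=v(\theta)-(1-\theta)c$. Step 3 then reads
$$z^+=\int2\theta\,\zeta,\qquad a^+=\int(4-6\theta)\,\zeta .$$
The functions $2\theta$ and $4-6\theta$ are orthogonal in $L^2[0,1]$, with squared norms $4/3$ and $4$. Bessel's inequality gives

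$$3\|\delta z^+\|^2+\|\delta a^+\|^2\le4\int\|\delta\zeta\|^2. \tag{7}$$

Let $Q=\int(1-\theta)\langle\delta F(v),\delta v\rangle$. Integration by parts and the local equation give
$$\int\|\delta v\|^2=\|\delta x\|^2+\int(1-\theta)\frac{d}{d\theta}\|\delta v\|^2=\|\delta x\|^2+2\int(1-\theta)\langle\delta v,\delta c\rangle-4hQ .$$
The middle term cancels when $\|\delta\zeta\|^2$ is expanded. Using $x=\frac14(3z+y)$ and $c=\frac34(y-z)$, we obtain
$$\int\|\delta\zeta\|^2=\|\delta x\|^2+\tfrac13\|\delta c\|^2-4hQ=\tfrac34\|\delta z\|^2+\tfrac14\|\delta y\|^2-4hQ .$$
Combining this with (7) proves the inequality. If $F_i=0$, then $\zeta$ is affine in $\theta$, so (7) is an equality. ∎

### A.2 Proof of Lemma 2

Whenever $\sum_iy_i=\sum_ia_i$,

$$\|y\|^2+\|a-Wy\|_M^2=\|a\|^2+\|y-Wa\|_M^2. \tag{8}$$

Indeed, $a$ and $y$ have the same consensus component. On an eigenspace of $W$ with eigenvalue $w\in(-1,1)$, both sides equal $(\|a\|^2+\|y\|^2-2w\langle a,y\rangle)/(1-w^2)$.

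Step 4 says that $y^+-Wa^+=-(a-Wy)$. Applying (8) to $(\delta y^+,\delta a^+)$ gives the claim. ∎

### A.3 Proof of Theorem 1

**(a)** Let $Q_i\ge0$ be the integral in Lemma 1. Lemmas 1 and 2 give

$$\|\delta Z^+\|_W^2\le\|\delta Z\|_W^2-\frac{4h}m\sum_iQ_i. \tag{9}$$

**(b)** At $\hat Z(u^*)$ we have $x_i=u^*$ and $c_i=2hF_i(u^*)$, so $v_i\equiv u^*$. Hence $z^+=\hat z$ and $a^+=\hat a$. Since $\hat y_j+\hat a_j=2u^*$ for every $j$, also $y^+=\hat y$.

Now compare an arbitrary run with this fixed point. By (9), the sequence $Z_n$ is bounded and each $Q_i$ tends to zero. The $Q_i$ depend continuously on the state, so they vanish at every limit point. At such a point, strict monotonicity forces $v_i\equiv u^*$, and thus $x_i=u^*$.

**(c)** Fix $t\le T-h$. Write $u=u(t)$ and $g=F(u)$, and take one step from $\hat Z(u)$. Then $x_i=u$ and $c_i=\hat c_i(u)$. The curve $\hat v(\theta)=u(t+\frac32h\theta)$ satisfies
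$$\hat v'=\hat c_i(\hat v)-2hF_i(\hat v),\qquad\|\hat c_i(\hat v)-c_i\|=O(\Lambda h^2).$$
All constants in this part are absolute. Monotonicity gives $\|v_i-\hat v\|=O(\Lambda h^2)$, so
$$v_i(\theta)=u-\tfrac32h\theta g+O(\Lambda h^2).$$
Since $\int2\theta^2=\frac23$ and $\int\theta(4-6\theta)=0$, Steps 3 and 4 give
$$z_i^+=u-hg-\tfrac13c_i,\qquad a_i^+=u-c_i,\qquad y_i^+=u-hg+c_i,$$
each up to $O(\Lambda h^2)$. By (3), these are the components of $\hat Z(u(t+h))$ to the same accuracy. Therefore the defect
$$R(t)\triangleq\Psi(\hat Z(u(t)))-\hat Z(u(t+h))$$
satisfies $\|R(t)\|_W=O(\Lambda h^2/\sqrt{1-\lambda})$.

By (a), the global error in $\|\cdot\|_W$ is at most the sum of at most $T/h$ defects. Finally, $\frac1m\sum_i\|\delta x_i\|^2\le\|\delta Z\|_W^2$ by convexity.

**(d)** Let $\Psi_0$ be the step map when all $F_i$ vanish. It is linear, and it is an isometry of $\mathcal Z$ by Lemmas 1 and 2. It sends $z$ to $\frac12(z+y)$ and produces $a^+=\frac12(3z-y)$. A fixed point therefore has $z=y=a$ and $Wy=y$.

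The fixed space thus consists of the states $Z_\xi$ whose components all equal one vector $\xi\in\mathbb R^d$. Moreover $\langle Z,Z_\xi\rangle_W=\langle\bar x,\xi\rangle$, where $\bar x=\frac1m\sum_ix_i$.

For $C^2$ operators, the step from $\hat Z(u)$ has
$$v_i(\theta)=u-\tfrac32h\theta g+\tfrac32h^2\theta^2F_i'(u)g+O(h^3).$$
Hence $R(t)=h^2R_2(t)+O(h^3)$. Here $R_2(t)\in\mathcal Z$ is a fixed linear function of the vectors $F_i'(u)g$, so it is Lipschitz in $t$.

Step 3 gives $\frac14(3z_i^++a_i^+)=x_i-2h\int(1-\theta)F_i(v_i)$. Averaging over $i$ and using $\sum_iy_i^+=\sum_ia_i^+$,
$$\bar x^+=u-hg+\tfrac12h^2F'(u)g+O(h^3)=u(t+h)+O(h^3).$$
So $R_2(t)$ is orthogonal to the fixed space of the isometry $\Psi_0$. Consequently $R_2(t)=(I-\Psi_0)\Xi(t)$ for some Lipschitz function $\Xi$ with values in $\mathcal Z$.

Local Lipschitz continuity of the $F_i$ gives
$$\Psi(\hat Z+h^2\Xi)=\Psi(\hat Z)+h^2\Psi_0\Xi+O(h^3).$$
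The modified reference $\hat Z(u(t))+h^2\Xi(t)$ therefore has defect
$$h^2\big(R_2(t)+\Psi_0\Xi(t)-\Xi(t+h)\big)+O(h^3)=O(h^3).$$
It differs from $\hat Z(u(t))$ by $O(h^2)$. Summing the defects by (a) proves (d). ∎

### A.4 Proof of Lemma 3

Block elimination reduces $e^s-P$ to $\operatorname{diag}(H,e^s-P_{\perp\perp})$ by factors that tend to the identity. The second block has a bounded inverse near zero. Thus (2) implies

$$\sigma_{\min}(H)=o(h^3)\quad\text{at }(s,A,B)=h(-\nu,A_0,B_0), \tag{10}$$

for all real accretive $A_0,B_0$ and every eigenvalue $\nu$ of $A_0+B_0$.

The series $H$ has no constant term, and its linear part has the form $s+\alpha A+\beta B$. Applying (10) to positive scalars gives $\alpha=\beta=1$. So the linear part is $X$.

We normalize the degrees $n=2,3,\dots$ in turn. Write the current degree-$n$ part as $E_n+XQ+Q'X$, where $E_n$ collects the monomials whose words neither begin nor end with $X$. Multiply by $1-Q'$ on the left and by $1-Q$ on the right. This leaves lower degrees unchanged and replaces the degree-$n$ part by $E_n$.

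It remains to show $E_2=E_3=0$. For positive scalars $A_0,B_0$, the test (10) has $X=0$, while $(s,D)/h$ ranges over an open subset of $\mathbb R^2$. Hence all $X$-free monomials of $E_2$ and $E_3$ vanish. The only other admissible monomial is $\gamma DXD$ in $E_3$. Take
$$A_0+B_0=\operatorname{diag}(0,1),\qquad\tfrac12(A_0-B_0)=J,\qquad\nu=0 .$$
Then $UHV=\operatorname{diag}(-\gamma h^3,h)+O(h^4)$, whose determinant is $-\gamma h^4+O(h^5)$. By (10) and $\|H\|=O(h)$, this determinant is $o(h^4)$. Thus $\gamma=0$. ∎

### A.5 Proof of Lemma 4

Write the formal series $\sum_nE_n$ as $\sum_js^jE^{(j)}(X,D)$. We must show $E^{(0)}=E^{(1)}=0$. By Lemma 3, each homogeneous part of these two series has the form $D\,G(X,D)\,D$. We have $\deg G\ge2$ in $E^{(0)}$ and $\deg G\ge1$ in $E^{(1)}$.

**The test family.** Fix Hermitian positive definite matrices $A',B'$ of any size and a complex vector $b$ of that size. Put $S'=A'+B'$ and $D'=\frac12(A'-B')$. Define
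$$S_\mu=\begin{pmatrix}\mu&0\\0&S'\end{pmatrix},\qquad D_\eta=\begin{pmatrix}0&-\eta b^*\\\eta b&D'\end{pmatrix}.$$
Substitute $A+B=hS_\mu$, $D=hD_\eta$ and $s=ht$. In this subsection $h,\mu,\eta,t$ are small *complex* numbers, and $O(h^k)$ means $h^k$ times a holomorphic function.

We have $h^{-1}H=t+S_\mu+O(h)$, and $S'$ is invertible. By the implicit function theorem, the determinant of this matrix has a unique small zero $t=\tau(h,\mu,\eta)$, and $\tau$ is holomorphic. Conjugation by $\operatorname{diag}(-1,I)$ shows that $\tau$ is even in $\eta$. Also $\tau(h,0,0)=0$, because the first coordinate then decouples with $A=B=0$.

Take $\mu=\nu/h$ and $\eta=\varepsilon/h$ with $\varepsilon$ real. The Hermitian part of $A$ is $\operatorname{diag}(\frac12\operatorname{Re}\nu,(\operatorname{Re}h)A')$, and similarly for $B$. Stability and (4) therefore give

$$\operatorname{Re}\big[h\,\tau(h,\nu/h,\varepsilon/h)\big]\le0\qquad\text{if }\operatorname{Re}h>0,\ \operatorname{Re}\nu\ge0,\ \varepsilon\in\mathbb R, \tag{11}$$

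provided $h$, $\nu/h$ and $\varepsilon/h$ are small.

To compute the Taylor coefficients of $\tau$, use (5):

$$h^{-1}UHV=t+S_\mu+\sum_{n=4}^Nh^{n-1}E_n(t,t+S_\mu,D_\eta)+O(h^N). \tag{12}$$

Let $\Gamma(t,h,\mu,\eta)$ be the scalar Schur complement of (12) onto its first coordinate. Since $U,V=I+O(h)$, the function $\tau$ is the small zero of $\Gamma$. We have $\partial_t\Gamma=1+O(h)$. The matrix $t+S_\mu$ contributes nothing to the off-diagonal blocks of (12).

For any polynomial $G$,

$$\big[D_\eta\,G(S_0,D_\eta)\,D_\eta\big]_{11}=-\gamma\eta^2+O(\eta^3),\qquad\gamma\triangleq b^*G(S',D')\,b. \tag{13}$$

If $\gamma=0$ for every choice of $A',B',b$, then $G=0$. To see this, first vary $b$ to get $G(S',D')=0$. The pairs $(S',D')$ fill an open set of Hermitian pairs, so this polynomial identity extends to all complex pairs of every size. Finally, evaluate it on the two left-multiplication operators on words, truncated above length $\deg G$. Applying the result to the empty word returns the coefficients of $G$.

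**Step 1: $E^{(0)}=0$.** Suppose not, and let $DGD$ be its lowest nonzero homogeneous part, with $k=\deg G\ge2$. Take $N\ge k+3$.

At $t=\mu=0$, the off-diagonal blocks of (12) are $O(h^{k+1})$. Hence
$$\Gamma(0,h,0,\eta)=h^{k+1}\big[D_\eta G(S_0,D_\eta)D_\eta\big]_{11}+O(h^{k+2}).$$
By (13) and $\partial_t\Gamma=1+O(h)$, the coefficient of $\eta^2$ in $\tau(h,0,\eta)$ is $\gamma h^{k+1}+O(h^{k+2})$.

Set $\nu=0$ in (11), divide by $\varepsilon^2$, and let $\varepsilon\to0$. This gives
$$\operatorname{Re}\big(\gamma h^k+O(h^{k+1})\big)\le0\qquad\text{for all small }h\text{ with }\operatorname{Re}h>0 .$$
If $\gamma\ne0$, then $k\ge2$ provides a ray in the open right half-plane on which $\operatorname{Re}(\gamma h^k)>0$. So $\gamma=0$ for every test. Hence $G=0$, a contradiction.

**Step 2: $E^{(1)}=0$.** By Step 1, $\Gamma(0,h,0,\eta)=O(h^N)$. So $\tau(h,0,\eta)=O(h^N)$ for every $N$. The function $\tau$ is holomorphic and independent of $N$, and therefore $\tau(h,0,\eta)\equiv0$.

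Put $L(h,\eta)=\partial_\mu\tau(h,0,\eta)$. Apply (11) with $\nu=\pm i\xi$ and let $\xi\downarrow0$. It follows that $L(h,\varepsilon/h)$ is real whenever $\operatorname{Re}h>0$ and $\varepsilon$ is real and small.

Suppose $DGD$ is the lowest nonzero homogeneous part of $E^{(1)}$, with $k=\deg G\ge1$. Take $N\ge k+3$. Every $E_n$ in (12) now contains a factor $t$, so the off-diagonal blocks are $O(h^N)$ at $t=0$. Thus, at $t=\mu=0$,
$$\partial_\mu\Gamma=1+O(h^N),\qquad\partial_t\Gamma=1+h^{k+2}\big[D_\eta G(S_0,D_\eta)D_\eta\big]_{11}+O(h^{k+3}).$$
Since $L=-\partial_\mu\Gamma/\partial_t\Gamma$, the coefficient of $\varepsilon^2$ in $L(h,\varepsilon/h)$ is $-\gamma h^k+O(h^{k+1})$.

This holomorphic function of $h$ is real on an open half-disc, so it is constant. As $k\ge1$, we get $\gamma=0$ for every test. Again $G=0$, a contradiction. ∎

### A.6 Proof of Lemma 5

For the pair (6), $\varphi(B)=T_\kappa\varphi(-\omega J)T_\kappa^{-1}$. Its entries are Laurent polynomials of degree at most one in $w=e^\kappa$. Hence $\operatorname{tr}P^n$ is a Laurent polynomial in $w$ of degree at most $nq$.

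When $|w|=1$, both $A$ and $B$ are skew-Hermitian. Stability then gives $|\operatorname{tr}P^n|\le2r$. Apply the maximum principle to $w^{-nq}\operatorname{tr}P^n$ on $|w|\ge1$, including the point at infinity. It yields $|\operatorname{tr}P^n|\le2r|w|^{nq}$. The lemma follows from $\rho(P)=\limsup_n|\operatorname{tr}P^n|^{1/n}$. ∎

### A.7 Proof of Theorem 2

Suppose an unconditionally stable method has order above two. Evaluate it on (6) with $s=\omega t$, first for small complex $\omega$. Each of $s,X,D$ is $\omega$ times a holomorphic function of $(t,\kappa)$, and
$$A+B=\omega\big(\kappa K+O(\kappa^2)\big),\qquad K=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Lemmas 3 and 4 give, for every $N$,

$$\omega^{-1}UHV=tI+\kappa K+O(|t|^2+|\kappa|^2)+O(\omega^N), \tag{14}$$

where the last term is $\omega^N$ times a holomorphic function.

At $t=\kappa=0$, the matrix $H$ therefore vanishes to every order in $\omega$, so it is zero. Let $H_1(t,\kappa;\omega)$ be the part of $\omega^{-1}H$ that is linear in $(t,\kappa)$. Taking linear parts in (14) gives
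$$U_0H_1V_0=tI+\kappa K+O(\omega^N),\qquad U_0,V_0=I+O(\omega).$$
Hence $\det H_1(\pm1,1;\omega)$ vanishes to every order in $\omega$ and is identically zero. Also $\det H_1(1,0;0)=1$. For small $\omega$, the quadratic form $\det H_1$ is thus a nonzero multiple of $t^2-\kappa^2$.

Define $\chi(s,\kappa;\omega)=\det(e^s-P)$. By (4), for small $\omega\ne0$,

$$\chi(s,\kappa;\omega)=\beta(\omega)\,(s^2-\omega^2\kappa^2)+O(|s|^3+|\kappa|^3),\qquad\beta(\omega)\ne0, \tag{15}$$

where $\beta(\omega)$ denotes the coefficient of $s^2$.

The eigenvalues of $\omega J$ are $\pm i\omega$, and every $\varphi_j$ is holomorphic near the imaginary axis. The Taylor coefficients of $\chi$ in $(s,\kappa)$ are therefore real-analytic in $\omega\in\mathbb R$. So the expansion in (15) holds for all real $\omega$, and $\beta$ has only isolated zeros.

Choose $\omega>q$ with $\beta(\omega)\ne0$. The function $\kappa^{-2}\chi(\kappa\xi,\kappa;\omega)$ is holomorphic in $(\xi,\kappa)$, and at $\kappa=0$ it has a simple zero at $\xi=\omega$. By the implicit function theorem, $P$ has an eigenvalue $\exp(\omega\kappa+O(\kappa^2))$. For small $\kappa>0$, its modulus exceeds $e^{q\kappa}$. This contradicts Lemma 5. ∎

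### A.8 Proof of Corollary 3

On linear problems, Steps 2 and 3 of BALSA apply fixed entire functions of $hA_i$. After choosing coordinates on $\mathcal Z$, the method satisfies condition 1 of Definition 1 with $r=3m-1$. For $d=1$, the map $\Psi_0$ is an isometry with a one-dimensional fixed space, so condition 2 holds as well.

Theorem 1 shows that BALSA is unconditionally stable, preserves steady states and has order two. Theorem 2 excludes any higher order. ∎
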